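# The iterated Kolmogorov filter: Model-free screening and its query limits under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an iterative, rank-invariant screening method whose cost is linear in the number $p$ of covariates, and we study it with no assumption on their dependence. Fix any bounded loss and any conditional law that depends on finitely many bounded covariates, continuously in total variation. When $\log p=o(n)$, screening increases the Bayes risk asymptotically by at most $\omega_0$, the largest signal that a covariate distribution can hide from every response–covariate pair. No statistical query procedure with fixed tolerance, $o(p^2)$ queries and $o(p)$ retained variables does better in the worst case, even if it is given the model and the loss. We then determine when nothing is lost. With additive noise having a density, a continuous regression function that is strictly monotone in each variable has this property if and only if it is a uniform limit of implicitly additive functions. Under a quantitative form of implicit additivity, the method has the sure screening property at an explicit rate, and the number of active variables may grow.

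## 1. Introduction

Let $Y$ be a response and $\mathbf X=(X_1,\dots,X_p)$ a vector of covariates, with $p$ much larger than the sample size. Suppose that the conditional distribution function $F(y\mid\mathbf X)$ involves only the covariates in a small set $\mathbf D$. A screening method should produce a short list containing $\mathbf D$, at a cost roughly linear in $p$ [Fan and Lv (2008)].

Most methods rank the covariates by their marginal association with $Y$. Distance correlation screening [Li, Zhong and Zhu (2012)] and the fused Kolmogorov filter [Mai and Zou (2015)] do so without a model, and the latter is invariant under monotone transformations. Their guarantees assume that the active variables rank highly. Dependence among the covariates can destroy this, even in a linear model. Model-based methods respond by alternating screening with fitting [Fan and Lv (2008), Wang (2009), Fan, Feng and Song (2011)].

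Mai and Zou (2015) argued that screening should commit the analyst to no model, and that it can succeed under strong dependence. They regarded iteration as the remaining advantage of model-based screening, and left its model-free counterpart open. Their discussion raises two further questions. Under unrestricted dependence, how much does it help to know the model? For which models can screening succeed at all?

Three lines of work come closest.

- The forward selection method of Azadkia and Chatterjee (2021) is model-free. Its theory assumes that every insufficient set can be improved by a fixed amount by adding one variable.
- Joshi, Misiakiewicz and Srebro (2024) find the query complexity of support recovery for general models, with independent covariates.
- Boosting learns additive models with an unknown monotone link under any design [Kalai (2004)]. Multicalibration [Hébert-Johnson et al. (2018)] yields one predictor for many losses [Gopalan et al. (2022)], and Globus-Harris et al. (2023) characterize by a weak learning condition when it implies Bayes optimality. These results do not say what other fast procedures can achieve when that condition fails.

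We answer both questions, measuring computation by statistical queries.

First, one model-free procedure matches every subquadratic model-based procedure in the worst case over designs (Theorems 1 and 2). This holds for each fixed continuous sparse model and each bounded loss, including models for which screening must lose information. If $\log p$ is proportional to $n$ and the query tolerance is $\sqrt{\log p/n}$, the bounds agree up to a universal constant. For Hölder continuous models with $\log p=n^\xi$, $0<\xi<1$, they agree exactly against procedures with $p^{2-c}$ queries.

Second, we identify the continuous regression functions with additive noise for which nothing need be lost (Theorem 3). Among those strictly monotone in each variable, they are exactly the uniform limits of functions defined by an equation $\sum_jh_j(x_j,t)=0$. Theorem 4 gives finite-sample sure screening under a quantitative version of this structure.

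Section 2 introduces the benchmark and the method. Section 3 states the theorems and Section 4 discusses their scope. Proofs are in the Appendix. Throughout, $C$ is a universal constant that may change between occurrences, and $\|\cdot\|$ is total variation distance.

## 2. Method

### 2.1. Motivation

Let $\mathcal X$ be a product of $s$ nonempty closed subsets of $[0,1]$. Finite sets are allowed. A *model* is a family $\kappa=(\kappa_x)_{x\in\mathcal X}$ of laws on $\mathbb R$ that is continuous in total variation. Let $\mathcal P_p(\kappa)$ consist of all laws of $(\mathbf X,Y)$ such that $Y\mid\mathbf X\sim\kappa_{\mathbf X_{\mathbf D}}$, where $\mathbf X_{\mathbf D}\in\mathcal X$ lists some $s$ distinct coordinates. The *design*, that is, the law of $\mathbf X$, is otherwise arbitrary.

An active variable may now have a duplicate, so we judge a set by the information that it preserves. Let $L(a,y)\in[0,1]$ be a measurable loss with countably many actions, and put $H(\nu)=\inf_a\int L(a,y)\,\nu(dy)$. Screening to $S$ increases the Bayes risk by
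$$
R(S)=E\,H(P_{Y\mid\mathbf X_S})-E\,H(P_{Y\mid\mathbf X}).
$$
The *importance* of $X_j$ is $R(\{j\}^c)$. A set $S$ contains every variable whose importance exceeds $R(S)$, so bounds on $R$ give sure screening. Squared error for $1(Y\le y)$ gives
$$
R_y(S)=E\{F(y\mid\mathbf X)-F(y\mid\mathbf X_S)\}^2 .
$$

Call a random vector $U\in\mathcal X$ a *mask* if each $U_j$ is independent of $Y$ when $Y\mid U\sim\kappa_U$. Define
$$
\omega_0=\sup\{H(P_Y)-E\,H(\kappa_U): U\text{ is a mask}\}.
$$
For example, the uniform law on the four corners of the square masks $Y=(2x_1-1)(2x_2-1)+\varepsilon$.

We also need approximate masks. For a finite-valued $W$, write
$$
V(A,B\mid W)=E\|P_{A,B\mid W}-P_{A\mid W}\otimes P_{B\mid W}\|.
$$
A *stratified design* is a triple $(W,U,Y)$ with $W$ finite-valued and $Y\mid(W,U)\sim\kappa_U$. Its *signal* is $EH(P_{Y\mid W})-EH(\kappa_U)$, and its *visibility* is $\max_jV(U_j,Y\mid W)$. For $\delta>0$, let $\omega(\delta)$ be the supremum of the signal over stratified designs of visibility less than $\delta$. This is a modulus of continuity in the spirit of Donoho and Liu (1991). Put $\omega(0)=\omega_0$.

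**Lemma 1.** (a) *The function $\omega$ is nondecreasing, concave and continuous on $[0,\infty)$. In particular, $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$. For $\delta>0$, the supremum may be restricted to finite-valued $U$.*

(b) *Let $\nu$ range over laws on $\mathbb R$. Let each $h_j(u,y)$ range over finite sums of products of a continuous function of $u$ and a bounded Borel function of $y$. Then*
$$
\omega_0=\sup_\nu\ \inf_{h_1,\dots,h_s}\ \max_{x\in\mathcal X}\Big\{H(\nu)-H(\kappa_x)-\sum_j\int h_j(x_j,y)\,(\kappa_x-\nu)(dy)\Big\}.
$$

Part (b) says that the error of a forecast $\nu$ can be detected one covariate at a time, apart from an amount $\omega_0$. The detecting functions depend on $\nu$. This suggests slicing the current forecast as well as the response.

### 2.2. The iterated Kolmogorov filter

Take $2n$ independent observations, $n\ge2$, and a screening size $d\le n$. For simplicity let $n=bd$ with $b$ an integer. Let $G$ be the power of two in $[\sqrt n,2\sqrt n)$.

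The first $n$ observations determine the slices. For $\ell=1,2,4,\dots,G$, cut each variable at its sample quantiles of orders $1/\ell,\dots,(\ell-1)/\ell$. Its *$\ell$-slices* are the cut points themselves and the open intervals that they leave. These partitions are nested and have fewer than $2\ell$ parts.

A *forecast* $q$ is a probability vector on the $G$-slices of $Y$. A *test* is a function $g(x,y,q)\in\{0,1\}$ attached to one covariate $j$. We use two kinds.

- *Kolmogorov tests* are $1\{x_j\in I\}\,1\{q(J)\le\tau\}\,1\{y\in J\}$ and one minus such a function. Here $I$ and $J$ are initial unions of $G$-slices, and $\tau\in\{0,1/G,\dots,1\}$.
- *Tables of level $\ell$* are arbitrary binary functions of three arguments: the $\ell$-slice of $x_j$, the $\ell$-slice of $y$, and the vector $w_\ell(q)=(\lfloor\ell^2q(J)\rfloor)_J$, where $J$ runs over the $\ell$-slices of $Y$.

The residual of a test is
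$$
\rho(g;x,y,q)=g(x,y,q)-\sum_kq(k)\,g(x,k,q),
$$
where $k$ runs over the $G$-slices of $Y$. If $q$ is the empirical law of $Y$ and $\tau=1$, the largest total residual over $I$ is a multiple of the gridded Kolmogorov–Smirnov statistic comparing $Y\in J$ with $Y\notin J$.

The slicing schemes are fused through a prior $\pi$ on tests. With probability $1/2$, it picks a Kolmogorov test uniformly. Otherwise it picks $j$ and $\ell$ uniformly and fills a table with fair bits.

Set $\lambda=\sqrt{\log(np)/n}$ and $\eta=\sqrt{\log n/d}$, and let $q_1(x)$ be uniform. Split the last $n$ observations into $d$ batches. For $r=1,\dots,d$:

1. Let $T_r(g)$ be the sum of $\rho(g;\mathbf X^i,Y^i,q_r(\mathbf X^i))$ over batch $r$.
2. Draw $g_r$ from $\pi_r(g)\propto\pi(g)\exp\{\lambda\sum_{t\le r}T_t(g)\}$, and retain its covariate.
3. Update $q_{r+1}(x)(k)\propto q_r(x)(k)\exp\{\eta\,g_r(x,k,q_r(x))\}$.

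The output $\hat S$ is the set of retained covariates. Thus $|\hat S|\le d$, and each $q_r$ depends only on $x_{\hat S}$. Strictly increasing transformations of the variables do not affect $\hat S$.

The cost is $p$ times a polynomial in $n$. There are $O(pn^{3/2})$ Kolmogorov tests. The tables need not be enumerated: $T_r$ is linear in their entries, so given $(j,\ell)$ the entries are independent under $\pi_r$. Each observation affects fewer than $2\ell$ entries, and the others can be drawn when first needed.

The two multiplicative updates are a batched form of the game dynamics of Haghtalab, Jordan and Zhao (2023). Tests that inspect the forecast come from multicalibration and from Dwork et al. (2021). Threshold tests of the forecast are used by Okoroafor, Kleinberg and Kim (2025) and Noarov and Roth (2026). We claim no novelty for these devices.

## 3. Theory

### 3.1. Main theorems

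Put
$$
\epsilon_n=\sqrt{\frac{\log(np)}n}+\sqrt{\frac{\log n}d}.
$$

**Theorem 1.** (1) *Fix a model and a loss. Suppose that $n\to\infty$, $d/\log n\to\infty$ and $\limsup(\log p)/n\le\delta^2$, where $\delta\ge0$. Then*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_p(\kappa)}E\,R(\hat S)\le\omega(C\delta).
$$
*In particular, the bound is $\omega_0$ when $\log p=o(n)$.*

(2) *Suppose that $Y$ and each active covariate take at most $k$ values. For every $s$, model, loss and design, with probability at least $1-4/n$,*
$$
R(\hat S)\le\omega\big(C_k\{\epsilon_n+n^{-1/(8k+6)}\}\big),
$$
*where $C_k$ depends only on $k$.*

A *statistical query procedure* with tolerance $\delta\in(0,1]$ [Kearns (1998)] adaptively chooses measurable functions $\phi(\mathbf X,Y)\in[0,1]$. For each it receives a number within $\delta$ of $E\phi$, and it finally outputs a set $S$. It may be randomized, it may know $\kappa$ and $L$, and each query may involve all the covariates. Its *risk* is the supremum of $ER(S)$ over $\mathcal P_p(\kappa)$ and over valid answers.

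This framework describes methods that use the data through bounded averages. With $n$ observations, a fixed list of polynomially many averages in $p$ is estimated to within order $\sqrt{\log p/n}$, which is the natural value of $\delta$.

**Theorem 2.** *Fix a model and a loss, and let $p\to\infty$.*

(1) *For fixed $\delta$, every procedure with $o(p^2)$ queries and $|S|=o(p)$ has risk at least $\omega(\delta)-o(1)$.*

(2) *Suppose that $\kappa$ is Hölder continuous, $\delta\to0$ and $\log(1/\delta)=o(\log p)$. For any fixed $c>0$, every procedure with at most $p^{2-c}$ queries and $|S|=o(p)$ has risk at least $\omega_0-o(1)$.*

(3) *For fixed $\delta$ and $e>0$, some procedure with $O(p)$ queries and $|S|=O(1)$ has risk at most $\omega(9\delta)+e$.*

**Remark 1.** Take $d$ of order $n/\log n$ and $\log p=n^\xi$ with $0<\xi<1$, the regime of Mai and Zou (2015). For every Hölder continuous model, the filter attains the lower bound $\omega_0$ with no constant factor, and that bound holds at every tolerance $n^{-A}$, $A>0$. If instead $(\log p)/n\to\delta^2\in(0,1]$, Lemma 1 shows that the two bounds differ by at most a universal factor.

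**Remark 2.** The filter uses neither $\kappa$, nor $s$, nor $L$. One screened set therefore has these guarantees for whichever bounded loss is chosen afterwards.

### 3.2. Which models can be screened

Call $\kappa$ *screenable* if $\omega_0=0$ for every loss. Using squared error at rational $y$, this is equivalent to $\kappa_U$ being almost surely constant for every mask $U$.

For a screenable model with $\log p=o(n)$, Theorem 1 shows that, uniformly over designs, the filter retains all variables of importance at least any fixed constant with probability tending to one. For any other model, the procedures in Theorem 2(1) must lose a fixed amount of information for some loss.

A function $h(x)=\sum_jh_j(x_j)$ with continuous $h_j$ *separates* two sets if it is negative on one and positive on the other. A continuous $f$ is *implicitly additive* if there are continuous $h_j$ on $[0,1]\times\mathbb R$ with
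$$
\operatorname{sign}\sum_jh_j(x_j,t)=\operatorname{sign}\{f(x)-t\}\qquad\text{for all }x,t.
$$
The term comes from demand theory [Hanoch (1975)]. Examples are additive functions composed with an increasing bijection of $\mathbb R$, ratios of additive functions with positive denominator, and location $M$-estimators of $x_1,\dots,x_s$ with a continuous, odd, strictly increasing score. Uniform limits include $\max_jx_j$ and $\prod_jx_j$ on $[0,1]^s$.

**Theorem 3.** *Let $Y=\psi(f(x)+\varepsilon)$, where $f$ is continuous on $[0,1]^s$, $\psi$ is strictly monotone, and $\varepsilon$ has a density and is independent of the covariates.*

(1) *The model is screenable if and only if any two level sets of $f$ are separated by an additive function.*

(2) *Suppose that $f$ is strictly monotone in each variable. The model is screenable if and only if $f$ is a uniform limit of implicitly additive functions.*

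**Remark 3.** Every strictly monotone $f$ of two variables is screenable. Indeed, for increasing $f$, a law on a level set is the countermonotone coupling of its marginals. Two level sets therefore cannot carry laws with equal marginals, which is the criterion used in the proof of part (1).

With three variables, an arbitrarily small perturbation of a linear model can fail. For $0<c<1$,
$$
f(x)=x_1+x_2+x_3+c(x_1-x_2)(x_2-x_3)(x_3-x_1)
$$
is strictly increasing. It takes one value on the even permutations of $(0,\frac12,1)$ and another on the odd ones. The uniform law on these six points is a mask.

### 3.3. Sure screening with many active variables

In this subsection the covariates are arbitrary real variables, and neither sparsity nor continuity is assumed. Consider the finite sums
$$
\sum_kc_k1\{x_{j_k}\in I_k\}\,1\{t\in J_k\},\qquad\sum_k|c_k|\le B,
$$
where each $I_k$ and $J_k$ is $\mathbb R$ or an open or closed lower half-line. Let $\mathcal A_B$ be their closure under pointwise limits of sequences. It contains $u(x_j)v(t)$ when $B\ge|u|_*|v|_*$, where $|\cdot|_*$ is the supremum norm plus the total variation.

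**Condition (IA).** For each $y$ there is $A_y\in\mathcal A_B$ such that
$$
\{F(y\mid x)-t\}\,A_y(x,t)\ge\{F(y\mid x)-t\}^2
$$
for all $t\in[0,1]$ and all $x$ outside a set of probability at most $\alpha$.

**Lemma 2.** *Condition (IA) holds with $\alpha=0$ in the following cases.*

(a) *$F(y\mid x)=u_y(\sum_ja_{yj}(x_j))$, where $u_y$ is monotone and $K$-Lipschitz and the total variations of the $a_{yj}$ sum to at most $M$. Here $B\le C(1+KM)$.*

(b) *$Y\in[0,1]$ has conditional density at most $K$ and conditional quantile function $Q(t\mid x)=\sum_k\beta_k(t)a_k(x_{j_k})$. Here $B\le CK(1+\sum_k|\beta_k|_*|a_k|_*)$.*

**Theorem 4.** (1) *Under (IA), with probability at least $1-4/n$,*
$$
\sup_yR_y(\hat S)\le C(1+B)(\epsilon_n+\alpha).
$$
*On this event, $\hat S$ contains every $j$ for which $\Delta_j=\sup_yR_y(\{j\}^c)$ exceeds the right side.*

(2) *Let $Y=\beta(x_1-x_2)+\varepsilon$ on $[0,1]^2$, with $\varepsilon\sim N(0,1)$ and an integer $2\le\beta\le4/\delta$. Consider a query procedure with tolerance $\delta$, $o(p^2\delta^8)$ queries and $|S|=o(p)$. For some design and valid answers, it misses a variable with $\Delta_j\ge\beta\delta/C$, with probability tending to one.*

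**Remark 4.** Case (a) includes logistic and proportional hazards models with additive predictors, and additive transformation models with an unknown bounded error density. It also covers the transformation linear normal model of Mai and Zou (2015), for every correlation matrix. Truncating the $s$ active normal scores at $\pm2\sqrt{\log(ns)}$ gives $\alpha\le2/n^2$ and $B\le C(1+\|\boldsymbol\beta\|_1\sqrt{\log(ns)}/\sigma)$.

If $d$ has order $n/\log n$ and $\log p\ge\log^2n$, then $\epsilon_n$ has order $\sqrt{\log p/n}$. The model in part (2) has $B\le C\beta$. The threshold $B\sqrt{\log p/n}$ therefore cannot be improved by the query procedures considered there, even in a known linear model.

## 4. Discussion

In the worst case over designs, and within the query framework, knowing the model gives a subquadratic procedure at most a constant-factor advantage. The limit on screening is set by the masks of the model. For strictly monotone regression, no signal can be masked exactly on the closure of the implicitly additive class.

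The results have four limitations.

- The lower bounds concern statistical queries. They do not cover algorithms such as that of Valiant (2015), which finds a correlated pair in subquadratic time.
- Theorems 1(1) and 2 fix the model as $p$ grows.
- Faster rates may be possible for restricted designs.
- The filter was designed for analysis, and we have not studied it numerically.

It would be interesting to find the analogue of $\omega$ for a budget of $p^k$ queries with $k\ge2$. Such a procedure can also exploit dependence among the covariates themselves.

## Appendix: Technical proofs

Two facts follow directly from the definition of $V$.

(F1) Applying separate Markov kernels to $A$ and $B$ does not increase $V(A,B\mid W)$.

(F2) Suppose that $(A,B,W)$ and $(A,B',W)$ have laws within distance $e$. Replacing $B$ by $B'$ changes $V(A,B\mid W)$ by at most $2e$, and changes $EH(P_{B\mid W})$ by at most $e$.

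We also use the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\sup|\hat F-F|>t)\le2e^{-2nt^2}$ [Massart (1990)]. When $\sup|\hat F-F|\le t$, each open $\ell$-slice has probability at most $1/\ell+2t$. Thus, with probability at least $1-1/n$,
$$
\text{every open $\ell$-slice of every variable has probability at most }1/\ell+C\epsilon_n. \tag{1}
$$

**Proof of Lemma 1.** (a) Monotonicity and nonnegativity are clear. Mix two stratified designs and include the mixing label in $W$. This averages their signals and each $V(U_j,Y\mid W)$. Hence $\omega$ is concave, and so continuous, on $(0,\infty)$.

Round each $U_j$ to a fine finite net and redraw $Y$ from the rounded vector. By uniform continuity, (F1) and (F2), the change in signal and the increase in visibility are arbitrarily small. So finite-valued $U$ suffice.

It remains to prove continuity at zero. For a law $\mu$ of $U$ and constant $W$, let $\sigma(\mu)$ be the signal and let $v(\mu)=\sum_jV(U_j,Y)$. A partition of unity approximates $\kappa$ uniformly by finite sums $\sum_i\varphi_i(x)\kappa_{x_i}$. Hence $\mu\mapsto\int\kappa_x\,d\mu$ is continuous from the weak topology to total variation, and $\sigma$ is weakly continuous.

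If $\mu_i\to\mu$ and $v(\mu_i)\to0$, then $\operatorname{Cov}_\mu\{\varphi(U_j),\kappa_U(A)\}=0$ for all continuous $\varphi$ and Borel $A$. So $\mu$ is a mask. By compactness, for each $e>0$ there is $\gamma>0$ such that $v(\mu)<\gamma$ implies $\sigma(\mu)\le\omega_0+e$. Since $\sigma\le1$, we always have $\sigma\le\omega_0+e+v/\gamma$. Averaging over strata gives
$$
\omega_0\le\omega(\delta)\le\omega_0+e+s\delta/\gamma .
$$

(b) Fix $\nu$ and integrate the expression in braces against $\mu$. The result is affine and continuous in each of $\mu$ and $h$, and $\mu$ ranges over a compact convex set. The minimax theorem [Sion (1958)] therefore exchanges $\inf_h$ and $\max_\mu$. The infimum over $h$ is $-\infty$ unless each $(U_j,Y)$ has law $\mu_j\otimes\nu$, in which case it is $\sigma(\mu)$. Now take the supremum over $\nu$. $\square$

For a fresh observation $(\mathbf X,Y)$, define $c_r(g)=E\rho(g;\mathbf X,Y,q_r(\mathbf X))$ and $\bar c=d^{-1}\sum_rc_r$.

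**Lemma 3.** *For any law of $(\mathbf X,Y)$, with probability at least $1-3/n$, all tests satisfy*
$$
\bar c(g)\le C\epsilon_n+\frac{2\log\{1/\pi(g)\}}{\lambda n}.
$$

**Proof.** Condition on the slices. Let $k$ be the slice of $y$. Hoeffding's lemma gives
$$
\log\frac{q_{r+1}(x)(k)}{q_r(x)(k)}\ge\eta\,\rho(g_r;x,y,q_r(x))-\frac{\eta^2}8 .
$$
Summing over $r$ and taking expectations yields
$$
\frac1d\sum_rc_r(g_r)\le\frac{\log(2G)}{\eta d}+\frac\eta8. \tag{2}
$$
Write $m_r=\sum_g\pi_r(g)c_r(g)$. By the Azuma–Hoeffding inequality, with probability at least $1-1/n$,
$$
\sum_rm_r\le\sum_rc_r(g_r)+\sqrt{2d\log n}. \tag{3}
$$

Let $Z_r$ be the normalizing constant of $\pi_r$, with $\pi_0=\pi$ and $Z_0=1$. By Jensen's inequality,
$$
\xi_r:=\sum_g\pi_{r-1}(g)e^{\lambda\{T_r(g)-bc_r(g)\}}
=\frac{Z_r}{Z_{r-1}}\sum_g\pi_r(g)e^{-\lambda bc_r(g)}
\ge\frac{Z_r}{Z_{r-1}}e^{-\lambda bm_r}.
$$
Given the past, $T_r(g)$ is a sum of $b$ independent variables in $[-1,1]$, each with mean $c_r(g)$. Consequently both
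$$
\prod_r\xi_r\qquad\text{and}\qquad\sum_g\pi(g)\exp\Big[\lambda\sum_r\{bc_r(g)-T_r(g)\}\Big]
$$
have expectation at most $e^{n\lambda^2/2}$. With probability at least $1-2/n$, both are at most $ne^{n\lambda^2/2}$.

Also $\lambda\sum_rT_r(g)\le\log Z_d+\log\{1/\pi(g)\}$. Combining these bounds gives, for every $g$,
$$
\lambda n\,\bar c(g)\le\lambda b\sum_rm_r+n\lambda^2+2\log n+2\log\{1/\pi(g)\}.
$$
Apply (2) and (3). $\square$

**Proof of Theorem 1.** Work on the event of Lemma 3, and condition on the data and the draws. Let $(\mathbf X,Y)$ be fresh, and let $r$ be independent and uniform on $\{1,\dots,d\}$. Fix a level $\ell$, write bars for $\ell$-slices, and put $W=w_\ell(q_r(\mathbf X))$. Since $W$ is a function of $(\mathbf X_{\hat S},r)$, concavity of $H$ gives
$$
R(\hat S)\le EH(P_{Y\mid W})-EH(\kappa_{\mathbf X_{\mathbf D}}). \tag{4}
$$

Draw an $\ell$-slice $\tilde Y$ from $q_r(\mathbf X)$. For a table $g$ attached to $j$,
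$$
\bar c(g)=Eg(\bar X_j,\bar Y,W)-Eg(\bar X_j,\tilde Y,W).
$$
If these tables have $N_\ell$ entries, then $\log\{1/\pi(g)\}\le C\log(np)+N_\ell$. By Lemma 3, the two triples have laws within $C\epsilon_n+CN_\ell/\sqrt n$.

Two forecasts with the same value of $w_\ell$ induce laws on the $\ell$-slices within distance $1/\ell$. At that cost, $\tilde Y$ can be replaced by a variable independent of $\bar X_j$ given $W$. By (F2),
$$
V(\bar X_j,\bar Y\mid W)\le C\epsilon_n+CN_\ell/\sqrt n+2/\ell. \tag{5}
$$

*Part (1).* Fix $\theta>0$. We first construct finitely many points $t_1,\dots,t_m$ and a law $\nu$. The points cut $\mathbb R$ into *cells*, namely singletons and open intervals. Let $\Gamma$ be the Markov kernel that replaces $y$ by a draw from $\nu$ conditioned on the cell of $y$, with an arbitrary fixed law for each $\nu$-null cell. We want
$$
\sup_x\|\kappa_x\Gamma-\kappa_x\|\le\theta. \tag{6}
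$$
Take a finite $\theta/3$-net of $\{\kappa_x\}$ and let $\nu$ be its average. On a member of the net, $\Gamma$ replaces the density with respect to $\nu$ by its conditional expectation given the cell. By martingale convergence, the error is at most $\theta/3$ once the $t_i$ include enough rationals. Since $\Gamma$ is a contraction, (6) follows.

Keep $\ell$ fixed as $n\to\infty$, so that $N_\ell\le(2\ell)^2(\ell^2+1)^{2\ell}$ is bounded. With probability tending to one, uniformly in $P$, all open $\ell$-slices of $Y$ and of the active covariates have probability at most $2/\ell$.

Obtain $U\in\mathcal X$ by replacing each active $X_j$ with a fixed admissible point of its slice. The slice lengths in $[0,1]$ sum to at most one, so $E|U_j-X_j|\le2/\ell$. By uniform continuity,
$$
E\|\kappa_U-\kappa_{\mathbf X_{\mathbf D}}\|\le a_\ell,
$$
where $a_\ell\to0$ depends only on $\kappa$. Draw $Y'\sim\kappa_U$ given $(\mathbf X,r)$. Then $(W,U,Y')$ is a stratified design. By (4) and (F2), its signal is at least $R(\hat S)-2a_\ell$.

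To bound its visibility, assign to each $\ell$-slice of $Y$ a cell that it meets. Draw $Y''$ by applying $\Gamma$ to the cell assigned to $\bar Y$. This is the cell of $Y$ unless $Y$ lies in an open slice containing some $t_i$, an event of probability at most $2m/\ell$. By (6), the laws of $(\mathbf X,r,Y'')$ and $(\mathbf X,r,Y')$ are within $\theta+2m/\ell+a_\ell$. Now (5), (F1) and (F2) give
$$
V(U_j,Y'\mid W)\le C\epsilon_n+CN_\ell/\sqrt n+2/\ell+2(\theta+2m/\ell+a_\ell).
$$
Apply the definition of $\omega$. Let $n\to\infty$, then $\ell\to\infty$, then $\theta\to0$. Since $\limsup\epsilon_n\le\delta$, $\omega$ is continuous and $R\le1$, the claim follows.

*Part (2).* Work also on (1). Each relevant variable has at most $2k+1$ slices, so $N_\ell\le C_k\ell^{4k+2}$. It lies in an open slice with probability at most $k(1/\ell+C\epsilon_n)$, and otherwise its slice determines it. Apply (F1) to (5), and then (F2) in each argument. The stratified design $(W,\mathbf X_{\mathbf D},Y)$ has visibility less than
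$$
C_k\big(\epsilon_n+\ell^{4k+2}/\sqrt n+1/\ell\big).
$$
Take for $\ell$ the largest power of two not exceeding $n^{1/(8k+6)}$, and use (4). $\square$

The next lemma adapts the orthogonality argument of Blum et al. (1994) and Joshi, Misiakiewicz and Srebro (2024) to dependent designs with nonzero marginal signal.

**Lemma 4.** *Take a stratified design with finite-valued $U$ and visibility at most $\delta_0<\delta$. Let $\chi$ be the largest finite value of $1/\prod_j\Pr(U_j=u_j\mid W=w)$. Put $\gamma=2^{-s}(\delta-\delta_0)$ and $m=\lfloor p/s\rfloor$. Consider a procedure with $N$ queries of tolerance $\delta$ and $|S|\le d$. For some $P\in\mathcal P_p(\kappa)$ and valid answers, with probability at least*
$$
1-\frac{2N\chi^2}{\gamma^4m^2}-\frac dm,
$$
*the output misses all of $\mathbf D$ and $R(S)$ is at least the signal of the design.*

**Proof.** Form $s$ blocks of $m$ columns, and set any remaining columns to zero. Choose a position $i_j$ uniformly and independently in each block $j$, and write $\mathbf i=(i_1,\dots,i_s)$.

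Under $P_{\mathbf i}$, draw $(W,U,Y)$ and place $U_j$ in column $i_j$. Given $W$, fill the other columns of block $j$ with independent draws from $P_{U_j\mid W}$. The resulting law of $(\mathbf X,Y)$ lies in $\mathcal P_p(\kappa)$. Under $P_0$, all columns and $Y$ are independent given $W$, with the same conditional marginals.

On the space that includes $W$, the density of $P_{\mathbf i}$ with respect to $P_0$ is $\Lambda(W,Y,\mathbf X_{\mathbf i})$, where
$$
\Lambda(w,y,u)=\frac{\Pr(U=u\mid W=w,Y=y)}{\prod_j\Pr(U_j=u_j\mid W=w)}\le\chi .
$$
Take the Hoeffding decomposition $\Lambda=1+\sum_{T\ne\emptyset}\Lambda_T$ in $u$ under $P_0$, conditionally on $(W,Y)$. The functions $\Lambda_T(W,Y,\mathbf X_{\mathbf i_T})$ for distinct column sets $\mathbf i_T$ are orthogonal in $L^2(P_0)$. Their squared norms are at most $E_0\Lambda^2\le\chi$.

For a query $\phi$, let $a(\mathbf i_T)=E_0[\phi\Lambda_T]$. Then
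$$
E_{\mathbf i}\phi-E_0\phi=\sum_{T\ne\emptyset}a(\mathbf i_T).
$$
By Bessel's inequality, the sum of $a^2$ over all column sets is at most $\chi$. So at most $\chi/\gamma^2$ column sets are *heavy*, meaning $|a|>\gamma$. Every singleton has $|a|\le\delta_0$, because the law $(1+\Lambda_{\{j\}})P_0$ is at distance $V(U_j,Y\mid W)$ from $P_0$.

The answer $E_0\phi$ is therefore valid for $P_{\mathbf i}$ unless $\mathbf i$ contains two heavy singletons or a heavy set of size at least two. This has probability at most $2\chi^2/(\gamma^4m^2)$.

Run the procedure with the answers $E_0\phi$. Its queries and its output are independent of $\mathbf i$. With the stated probability, all these answers are valid and $S$ misses $\mathbf i$. In that case $\mathbf X_S$ and $Y$ are independent given $W$, so $EH(P_{Y\mid\mathbf X_S})\ge EH(P_{Y\mid W})$. Let the oracle answer $E_0\phi$ whenever this is valid, and truthfully otherwise. Averaging yields a fixed $\mathbf i$ with the required property. $\square$

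**Proof of Theorem 2.** Part (1) follows from Lemmas 1(a) and 4.

For part (2), take any mask, and let $a\in(0,1]$ be a Hölder exponent of $\kappa$. For small $e$, round each coordinate to an $e$-net with at most $2/e$ points. Replace each value of probability below $e^2$ by the most frequent value of that coordinate. Then redraw $Y$.

The new vector $U'$ satisfies $E\|\kappa_{U'}-\kappa_U\|=O(e^a)$. By (F1) and (F2), its visibility and the change in signal are $O(e^a)$. Also $\chi\le e^{-2s}$. Choose $e$ to be a small multiple of $\delta^{1/a}$, so that the visibility is at most $\delta/2$. Then $\chi^2/\gamma^4=p^{o(1)}$, and Lemma 4 applies.

For part (3), use one deterministic slicing. Slice each covariate by $\ell$ equal intervals of $[0,1]$, extending the end intervals to infinity. Slice $Y$ by the cells of (6), with $\ell$ at least their number. Run the forecast update with $\eta=d^{-1/2}$.

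In each round, query $(1+\rho)/2$ for every table, and let $g_r$ be a table with the largest answer. Then $c_r(g)\le c_r(g_r)+4\delta$ for every table $g$. The proof of (2) gives $\bar c(g)\le4\delta+O(d^{-1/2})$ for fixed $\ell$.

The proof of Theorem 1(1) now yields a stratified design with signal at least $R(S)-2a_\ell$ and visibility at most
$$
8\delta+O(d^{-1/2})+2/\ell+2\theta+2a_\ell .
$$
Choose $\theta$, $\ell$ and $d$ in turn, independently of $p$. $\square$

**Proof of Theorem 3.** Two nonempty compact sets are separated by an additive function if and only if they do not carry probability laws with equal marginals. Indeed, their sets of marginal tuples are convex and weakly compact. If these are disjoint, the Hahn–Banach theorem separates them strictly by a tuple of continuous functions. The converse follows by integration.

*Part (1).* Suppose that two level sets carry laws with equal marginals. Their equal mixture is a mask for which $\kappa_U$ is not constant.

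Conversely, let $U$ be a mask. For bounded $\varphi$,
$$
\operatorname{Cov}\{\varphi(U_j),e^{itf(U)}\}\;Ee^{it\varepsilon}=0 .
$$
The first factor vanishes near $t=0$. It is analytic because $f$ is bounded, so it vanishes identically. Thus $U_j$ is independent of $f(U)$. For almost every value $c$ of $f(U)$, the conditional law of $U$ is then carried by $\{f=c\}$ and has the marginals of $U$. If $f(U)$ is not constant, there are two such values.

*Part (2), sufficiency.* Given values $a<b$ of $f$, take an implicitly additive function at uniform distance less than $(b-a)/2$ from $f$. Its additive function at $t=(a+b)/2$ separates the two level sets.

*Part (2), necessity.* The case $s=1$ is trivial. After reflecting coordinates, assume that $f$ is increasing. The main step is to separate $\{f\le a\}$ from $\{f\ge b\}$ whenever $a<b$.

Suppose instead that these sets carry laws $\mu^-$ and $\mu^+$ with equal marginals. Contract both laws slightly towards the center of the cube, and move $a$ and $b$ slightly together. The smallest box $\prod_j[l_j,r_j]$ containing the supports then lies in the open cube.

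Put $c=(a+b)/2$. Let $\gamma(\theta)>0$ be the least increase of $f$ when one coordinate increases by $\theta$. Using the maximum norm for distances, choose in turn:

- $\zeta>0$ such that the box enlarged by $2\zeta$ lies in the cube, and $f$ varies by less than $(b-a)/4$ over distance $\zeta$;
- $\theta\in(0,\zeta)$ such that $f$ varies by less than $\gamma(\zeta)/2$ over distance $\theta$;
- $e>0$ smaller than $\gamma(\theta)/2$ and $(b-a)/4$. In particular, $e<\gamma(\zeta)/2$.

By part (1), some additive $h$ is negative on $\{f=c-e\}$ and positive on $\{f=c+e\}$.

*Claim.* If $v\le u$ both lie in $[l_j-\zeta,r_j+\zeta]$, there is $w$ with $|w-v|\le\theta$ and $h_j(w)\le h_j(u)$. If instead $v\ge u$, there is such a $w$ with $h_j(w)\ge h_j(u)$.

To prove this, note that the marginals agree. Hence $r_j$ is the $j$th coordinate of a point in the support of $\mu^-$, and $l_j$ is that of a point in the support of $\mu^+$. So on the hyperplane $x_j=u$, the function $f$ takes values below $c-e$ and above $c+e$.

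Take a point of this hyperplane with $f=c+e$, and lower its $j$th coordinate until $f=c-e$. This step decreases $h_j$. Its length is at most $\theta$, and by uniform continuity it is at least a fixed positive number. Repeat from the new value of $u$ until $v$ is reached or passed. The upward case is symmetric, and the claim is proved.

On the box, define the bounded additive function
$$
h^*(x)=\max_{l_1-\zeta\le w\le x_1+\zeta}h_1(w)+\min_{x_2-\zeta\le w\le r_2+\zeta}h_2(w)+\sum_{j\ge3}h_j(x_j).
$$
Let $x$ lie in the support of $\mu^+$. Obtain $x'$ by replacing $x_2$ with a minimizer in the second term. Then $f(x')>c$. The coordinatewise minimum of $x'$ and $l=(l_1,\dots,l_s)$ has $f\le a$. On the segment between these two points there is $v$ with
$$
f(v)=c,\qquad v\le x',\qquad l_1\le v_1\le x_1 .
$$
For $j\ge2$, the claim provides $w_j$ within $\theta$ of $v_j$ with $h_j(w_j)\le h_j(x'_j)$. As $w_1$ runs over $[v_1-\zeta,v_1+\zeta]$, the value $f(w)$ passes from below $c-e$ to above $c+e$. Choose $w_1$ with $f(w)=c+e$. Then $h^*(x)\ge h(w)>0$.

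Exchanging coordinates 1 and 2 and reversing the inequalities shows that $h^*<0$ on the support of $\mu^-$. But equal marginals force $\int h^*\,d\mu^+=\int h^*\,d\mu^-$. This contradiction proves the separation.

Now take a grid $t_0<\dots<t_m$ of mesh $e'$, with $t_1<\min f$ and $t_{m-1}>\max f$. For $k<m$, choose a continuous additive $A_k$ that is negative on $\{f\le t_k\}$ and positive on $\{f\ge t_{k+1}\}$. A constant will do if either set is empty. Define $A(x,t)$ by interpolating the values $A(x,t_k)=A_k(x)$ linearly in $t$, with constant extension.

If $t_k\le f(x)<t_{k+1}$, then $A_i(x)>0$ for $i<k$ and $A_i(x)<0$ for $i>k$. Hence $A(x,\cdot)$ has exactly one zero $\tilde f(x)$, where it changes from positive to negative, and $|\tilde f-f|\le2e'$. The sets $\{\tilde f>t\}$ and $\{\tilde f<t\}$ are open, so $\tilde f$ is continuous. Thus $\tilde f$ is implicitly additive, and $e'$ was arbitrary. $\square$

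**Proof of Lemma 2.** (a) Fix $y$. After centering and a possible sign change, $u=u_y$ is nondecreasing and $a(x)=\sum_ja_{yj}(x_j)$ lies in $[-M,M]$, with $\sum_j|a_{yj}|_*\le2M$. Let $v(t)=\inf\{z\in[-M,M]:u(z)\ge t\}$, with $\inf\emptyset=M$. Put
$$
A_y(x,t)=K\{a(x)-v(t)\}+u(v(t))-t .
$$
If $u(a(x))>t$, then $a(x)\ge v(t)$, and the Lipschitz bound gives $A_y\ge u(a(x))-t$. If $u(a(x))<t$, both inequalities reverse. Since $v$ and $u\circ v$ are monotone, $A_y\in\mathcal A_B$ with $B\le C(1+KM)$.

(b) It suffices to consider $y\in[0,1]$. Take $A_y(x,t)=K\{y-Q(t\mid x)\}$. The inequality in (IA) holds because $F(\cdot\mid x)$ is nondecreasing and $K$-Lipschitz, and $F(Q(t\mid x)\mid x)=t$. $\square$

**Proof of Theorem 4.** (1) Work on (1) and the event of Lemma 3. Kolmogorov tests have $\log\{1/\pi(g)\}\le C\log(np)$, and they come in pairs with opposite residuals. So $|\bar c(g)|\le C\epsilon_n$ for all of them.

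Fix $y$. Let $J_y$ be the union of the $G$-slices contained in $(-\infty,y]$, and put $t_r(x)=\lceil G\,q_r(x)(J_y)\rceil/G$. For $I$ and $J$ as in the definition of $\mathcal A_B$, the event $\{t_r\in J\}$ is empty or equals $\{q_r(J_y)\le\tau\}$ for a grid value $\tau$. Replacing $I$ and $(-\infty,y]$ by initial unions of slices changes each only inside one open slice. Therefore
$$
\Big|\frac1d\sum_rE\big[1\{X_j\in I\}\,1\{t_r(\mathbf X)\in J\}\,\{F(y\mid\mathbf X)-t_r(\mathbf X)\}\big]\Big|\le C\epsilon_n .
$$
By linearity and bounded convergence, the same bound holds with $A_y(\mathbf X,t_r(\mathbf X))$ in place of the indicators and $CB\epsilon_n$ on the right. Since $|A_y|\le B$, condition (IA) gives
$$
\frac1d\sum_rE\{F(y\mid\mathbf X)-t_r(\mathbf X)\}^2\le CB\epsilon_n+(1+B)\alpha .
$$
Each $t_r$ is a function of $\mathbf X_{\hat S}$, so the left side is at least $R_y(\hat S)$.

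(2) Let $W=1$ with probability $\beta\delta/4$, and $W=0$ otherwise. Given $W=0$, set $U=(0,0)$. Given $W=1$, let $U_2$ be uniform on $\{1/\beta,\dots,(\beta-1)/\beta\}$ and let $U_1=U_2+Z/\beta$, where $Z$ is an independent fair sign.

In the second stratum $Y=Z+\varepsilon$, which is independent of $U_2$. The two laws of $U_1$ given $Z$ are within distance $2/(\beta-1)$, so each is within $2/\beta$ of their average. The visibility is therefore at most $\delta/2$.

Apply Lemma 4 with $\gamma=\delta/8$ and $\chi\le2\beta^2\le32/\delta^2$. The column containing $U_1$ is missed with probability tending to one. Given $W=1$ and all the other columns, $Z$ is still a fair sign. Taking $y=0$ shows that this column has
$$
\Delta_j\ge\frac{\beta\delta}4\Big\{\Phi(1)-\frac12\Big\}^2,
$$
where $\Phi$ is the standard normal distribution function. $\square$

## References

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49** 3070–3102.

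Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. In *Proc. STOC*.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106** 544–557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. arXiv:2301.13767.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. In *Proc. ITCS*.

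Haghtalab, N., Jordan, M. I. and Zhao, E. (2023). A unifying perspective on multicalibration: Game dynamics for multi-objective learning. arXiv:2302.10863.

Hanoch, G. (1975). Production and demand models with direct or indirect implicit additivity. *Econometrica* **43** 395–419.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. ICML*.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai, A. (2004). Learning monotonic linear functions. In *Proc. COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.* **107** 1129–1139.

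Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *Ann. Statist.* **43** 1471–1497.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **62** Article 13.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* **104** 1512–1524.
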